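# The price of noise in agnostic KWIK learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agnostic "knows what it knows" (KWIK) learner must either pass or predict to within $r$ times the approximation error of its hypothesis class. Suppose that a class can be learned from exact responses with factor $r$ and $B$ passes. What can be guaranteed when the responses are noisy? We answer this question for arbitrary bounded classes, allowing an arbitrarily small decrease in the tolerated approximation error. For real responses, the factor is preserved when $r\le 3$ and jumps to $2r-2$ when $r>3$. For vector responses, in any norm, it becomes $2r$. All three values are optimal. The number of passes is polynomial in $B$ for real responses with $r=2$. In every other case its worst-case growth is $2^{\Theta(B)}$, and permitting a larger factor does not remove the exponential.

**Keywords:** KWIK learning, agnostic learning, misspecification, eluder dimension

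## 1. Introduction

A KWIK learner (Li et al., 2008) receives inputs from an adversary. At each input it either predicts the value of an unknown target function accurately, or passes and observes a response. Szita and Szepesvári (2011) developed the agnostic version, in which the target is only known to be within $D$ of a hypothesis class $\mathcal H$, and predictions may err by about $rD$. They showed that, on infinite domains, the *competitiveness factor* $r$ cannot in general be below two.

Their noise-free and noisy learners are separate constructions. The noise-free learners exploit the structure of $\mathcal H$. The noisy learner treats $\mathcal H$, or a fine cover of it, as an unstructured list. This leaves a basic question: *what does noise-free learnability imply about noisy learnability?*

Assume only that $\mathcal H$ has a noise-free learner with factor $r$ and $B$ passes. We ask for a noisy learner that tolerates approximation error $D-\epsilon$, for small $\epsilon>0$. In the worst case over classes, the answer is as follows. The last column shows the dependence on $B$ with the other parameters fixed.

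| Responses | Factor without noise | Best factor with noise | Passes with noise |
|---|---|---|---|
| real | $r=2$ | $2$ | $O(B^3)$ |
| real | $2<r\le3$ | $r$ | $2^{\Theta(B)}$ |
| real | $r>3$ | $2r-2$ | $2^{\Theta(B)}$ |
| $\mathbb R^d$, $d\ge2$, any norm | $r\ge2$ | $2r$ | $2^{\Theta(B)}$ |

Thus a factor of $3$ survives noise, while a factor of $3.01$ can become $4.02$.

### 1.1. Motivation

The factor matters because it carries over to reinforcement learning. Theorem 5.6 of Szita and Szepesvári (2011) turns an agnostic model learner into an agent whose suboptimality guarantee scales with $rD/(1-\gamma)$, where $\gamma$ is the discount factor. Model learning is noisy and vector-valued, whereas their noisy learner handles real responses. Factors above two also matter, since tolerating a larger error can save exponentially many observations (Lattimore et al., 2020).

Earlier general results for noisy responses pay for the size of the class. For $N$ hypotheses, Diuk et al. (2009) use $\tilde O(N/\epsilon^2)$ passes in the realizable case, and Szita and Szepesvári use $\tilde O(N^2/\epsilon^2)$ in the agnostic case. The eluder dimension (Russo and Van Roy, 2013; Li et al., 2022) captures the structure of a class, but its standard analysis also requires a fine cover. Amortila et al. (2024) avoid amplifying the approximation error by comparing hypotheses only where they disagree strongly. Their result concerns finite classes and independent inputs, and leaves the optimal constant open.

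In statistical learning, Bartlett et al. (1996) related noisy to quantized observations, and Aiyer et al. (2026) study the exact scales at which learning and uniform convergence hold. We know of no earlier determination of the effect of noise on the competitiveness factor.

### 1.2. The organization of the paper

Section 2 describes noise-free learning combinatorially. As a warm-up, Section 3 shows that the factor is preserved if one is willing to pay for $\log|\mathcal H|$. Section 4 contains the main results, for real responses. Section 5 treats vector responses, and Section 6 concludes. The auxiliary results are proved in Appendix A and the lower bounds in Appendix B.

## 2. From noise-free learning to noisy learning

Fix a norm on $\mathbb R^d$ and a nonempty class $\mathcal H$ of functions from a set $\mathcal X$ to the unit ball. The adversary picks a target $g:\mathcal X\to\mathbb R^d$. In round $t$ it picks $x_t$, depending on the past. The learner either predicts $g(x_t)$, or passes and observes $y_t$.

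- In the *noise-free* problem, $y_t=g(x_t)$ and learners are deterministic.
- In the *noisy* problem, $\|y_t\|\le1$, and $y_t$ has mean $g(x_t)$ given the past and $x_t$.

Any bounded class with bounded noise takes this form after rescaling. We leave routine measurability assumptions implicit.

A learner has *tolerance* $D$, *accuracy* $A$ and *KWIK-bound* $n$ if the following holds whenever $\|g-f^*\|_\infty\le D$ for some $f^*\in\mathcal H$. With probability at least $1-\delta$, all predictions are within $A$ of the target and there are at most $n$ passes. The learner is *bounded* if $n<\infty$. Throughout,
$$0<\epsilon\le D\le1,\qquad 0<\delta\le 1/5,\qquad r\ge2,\qquad \rho=(r-1)D .$$

We compare noise-free learners of tolerance $D$ with noisy learners of tolerance $D-\epsilon$. Remark B.3 shows why some slack is needed. In the terminology of Szita and Szepesvári, tolerance $D-\epsilon$ and accuracy $sD$ give an agnostic $(D-\epsilon,s,s\epsilon,\delta)$ KWIK-learner.

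For $V\subseteq\mathcal H$, write $V(x)=\{f(x):f\in V\}$. Let $\operatorname{rad}$ denote the radius of a smallest enclosing ball. The empty set has radius and diameter zero. For a sample $S=((x_1,u_1),\dots,(x_k,u_k))$, let $S_{<i}$ consist of its first $i-1$ pairs, and define the *version space*
$$V_D[S]=\{f\in V:\|f(x_i)-u_i\|\le D\text{ for all }i\}.$$

**Definition 2.1** *A sample $S$ is a $(D,\rho)$-chain if $\mathcal H_D[S]\ne\emptyset$ and $\operatorname{rad}\mathcal H_D[S_{<i}](x_i)>\rho$ for every $i$. Let $\mathsf B(D,\rho)$ be the supremum of the lengths of such chains.*

This is an eluder dimension with two scales, and it describes the noise-free problem exactly.

**Lemma 2.2** *The smallest KWIK-bound of a noise-free learner with tolerance $D$ and accuracy $rD$ is $\mathsf B(D,\rho)$.*

Short chains also give a cover of $\mathcal H$, although only at the coarse scale $\rho$.

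**Lemma 2.3** *If $\mathsf B(D,\rho)\le B$, there is a set $\mathcal Z$ of at most $(3/D)^{dB}$ functions, each bounded in norm by $2$, such that every $f\in\mathcal H$ satisfies $\|f-z\|_\infty\le\rho$ for some $z\in\mathcal Z$.*

No finer finite cover need exist. For example, the class of all functions $\mathbb N\to\{-\rho,\rho\}$ has $\mathsf B(D,\rho)=0$.

## 3. Learning with a finite hypothesis class

For a finite class, the noisy responses can be replaced by forecasts that are within $D$ of $f^*$ in all but a few rounds. The forecasts then serve as noise-free labels.

**Theorem 3.1** *Let $|\mathcal H|=N$ and $n=\lfloor72\epsilon^{-2}\log(N/\delta)\rfloor$. There is a noisy learner with tolerance $D-\epsilon$, accuracy $rD-\epsilon$ and KWIK-bound $((d+1)n+1)\,\mathsf B(D,\rho)$.*

The forecaster is a thresholded online form of the multiplicative-weights method for factor-two hypothesis selection (Kale et al., 2026; Aamand et al., 2026), which builds on Bousquet et al. (2019). The counting argument is a version of the pigeonhole argument of Russo and Van Roy (2013).

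The same factor is attainable for classes with a finite $\epsilon/2$-net, since passing to a subclass cannot increase $\mathsf B$. From now on we make no assumption on the size of the class.

## 4. Learning with real responses

In this section $d=1$. Define
$$\varphi(r)=\begin{cases}r,&2\le r\le3,\\2r-2,&r>3,\end{cases}
\qquad
R=(\varphi(r)-1)D=\begin{cases}\rho,&\rho\le2D,\\2\rho-D,&\rho>2D.\end{cases}$$

### 4.1. The optimal competitiveness factor

Szita and Szepesvári eliminate hypotheses in pairs: if $f$ exceeds $f'$ by about $2D$ on many inputs, the responses refute one of them. In a large class we cannot afford to test $f^*$ against every $f'$. Instead, the test applied to $f$ will depend on $f'$ only through a short description.

The difficulty is that the test must still know whether $f(x)$ lies above or below $f'(x)$. The next lemma says when the coarse cover supplies this information. It is the source of the threshold $r=3$.

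For $z,z'\in\mathbb R$, let $\Lambda(z,z')$ be the following list of *labels*, in a fixed order:
$$k\epsilon\quad(k\in\mathbb Z,\ |k|\le\lceil1/\epsilon\rceil),\qquad z\pm D,\qquad z'\pm D,\qquad (z+z')/2 .$$
Its length $q$ is at most $10/\epsilon$.

**Lemma 4.1** *Suppose that $|z-z'|+2\rho>2R$. Let $a,a'\in[-1,1]$ satisfy $|a-z|\le\rho$ and $|a'-z'|\le\rho$. If no label in $\Lambda(z,z')$ is within $D$ of both $a$ and $a'$, then $|a-a'|>2D-\epsilon$ and*
$$\operatorname{sgn}(a-z')=\operatorname{sgn}(a-a')=-\operatorname{sgn}(a'-z).$$

**Proof** If $|a-a'|\le2D-\epsilon$, the grid point nearest their midpoint is a common label. This proves the first claim. For the second, assume by symmetry that $a>a'$. We must show that $a>z'$ and $a'<z$.

Let $\rho\le2D$. If $a\le z'$, then $z'-2D\le a'<a\le z'$, so $z'-D$ is a common label. If $a'\ge z$, then $z\le a'<a\le z+2D$, so $z+D$ is one.

Let $\rho>2D$. The assumption gives $|z-z'|>2\rho-2D>\rho$. If $z<z'$, both $a$ and $a'$ lie in $[z'-\rho,z+\rho]$. This interval has length less than $2D$, so its midpoint $(z+z')/2$ is a common label. Hence $z>z'+\rho$, which gives $a\ge z-\rho>z'$ and $a'\le z'+\rho<z$. ■

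Fix an integer $B\ge\max\{1,\mathsf B(D,\rho)\}$, and take $\mathcal Z$ from Lemma 2.3. Let $L$ be the least integer satisfying
$$L\ge100/\epsilon^2,\qquad 2L^{3B}\exp(-LB\epsilon^2/8)\le\delta, \tag{1}$$
and put
$$m=LB=O\big(\epsilon^{-2}(B\log(2/\epsilon)+\log(1/\delta))\big).$$

A *word* is a string over $\{1,\dots,q\}\cup\{*\}$ that has exactly $m$ stars, ends in a star, and has at most $B$ other letters. A *thread* is a triple $(z,z',w)$, where $z,z'\in\mathcal Z$ and $w$ is a word. The number of threads is at most
$$|\mathcal Z|^2q^B\binom{m+B}{B}\le(10/\epsilon)^{3B}(e(L+1))^B\le L^{3B}. \tag{2}$$

A thread simulates noise-free learning of the subclass
$$V=\{f\in\mathcal H:\|f-z\|_\infty\le\rho\ \text{ or }\ \|f-z'\|_\infty\le\rho\},$$
taking its labels from $w$. Enumerating the possible updates of a noise-free learner is an idea used by Ben-David et al. (2009) in agnostic online learning.

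**Algorithm 1** Thread Elimination, with parameter $R'\ge R$

- **initialize:** Set $\mathcal F=\mathcal H$. Give each thread an empty sample $S$ and an empty list $M$.
- **predict**$(x)$: If $\operatorname{diam}\mathcal F(x)\le2R'$, return the center of a smallest interval containing $\mathcal F(x)$. Otherwise pass.
- **learn**$(x,y)$: Each unfinished thread with $\operatorname{diam}V_D[S](x)>2R$ reads the next letter of its word.
  1. If the letter is $i$, it appends $(x,u)$ to $S$, where $u$ is the $i$th label of $\Lambda(z(x),z'(x))$.
  2. If the letter is a star, it *marks* this pass by appending $(x,y)$ to $M$.
  3. If now $|M|=m$, it *finishes* and removes from $\mathcal F$ every $f$ such that, for $c=z$ or $c=z'$,
$$\sum_{(x,y)\in M}\operatorname{sgn}(f(x)-c(x))\,(f(x)-y)>m(D-\epsilon/2). \tag{3}$$

**Theorem 4.2** *With $R'=R$, Algorithm 1 is a noisy learner with tolerance $D-\epsilon$, accuracy $\varphi(r)D-\epsilon$ and KWIK-bound $mL^{3B}$.*

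The proof uses two lemmas, both valid for every $R'\ge R$.

**Lemma 4.3** *If $\|g-f^*\|_\infty\le D-\epsilon$, then with probability at least $1-\delta$ the hypothesis $f^*$ is never removed.*

**Proof** Fix a thread and $c\in\{z,z'\}$. Let $\sigma_t=\operatorname{sgn}(f^*(x_t)-c(x_t))$ if the thread marks round $t$, and let $\sigma_t=0$ otherwise. Each $\sigma_t$ is determined before $y_t$ is drawn, and at most $m$ of them are nonzero. By Hoeffding's lemma,
$$\exp\Big(\frac\epsilon2\sum_{s\le t}\sigma_s(g(x_s)-y_s)-\frac{\epsilon^2}8\sum_{s\le t}\sigma_s^2\Big)$$
is a nonnegative supermartingale starting at one.

If $f^*$ satisfies (3), then $\sum_s\sigma_s(g(x_s)-y_s)>m\epsilon/2$, so the supermartingale exceeds $\exp(m\epsilon^2/8)$. By Ville's maximal inequality, this has probability at most $\exp(-m\epsilon^2/8)$. Sum over threads and choices of $c$, and use (1) and (2). ■

**Lemma 4.4** *In every run, every pair $f,f'\in\mathcal H$ has a thread with the following properties.*

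*(i) Until it finishes, it marks every pass at which $|f(x)-f'(x)|>2R$.*

*(ii) Once it has finished, at least one of $f,f'$ is outside $\mathcal F$.*

**Proof** Choose $z,z'\in\mathcal Z$ within $\rho$ of $f,f'$, respectively. Build the word along the run. Whenever a letter is requested at $x$, supply the index of a label within $D$ of both $f(x)$ and $f'(x)$, if one exists. Otherwise supply a star. Stop at the $m$th star.

Both $f$ and $f'$ stay in $V_D[S]$. Whenever a label is appended at $x$, the set $\mathcal H_D[S](x)$ has diameter greater than $2R\ge2\rho$. Thus $S$ is a $(D,\rho)$-chain, and at most $B$ labels are supplied. Padding with stars if necessary gives a valid word.

If $|f(x)-f'(x)|>2R$, a letter is requested. It is a star because $R\ge D$. This proves (i).

At every marked input, $|z(x)-z'(x)|+2\rho\ge\operatorname{diam}V_D[S](x)>2R$, so Lemma 4.1 applies. Add the left side of (3) for $(f,z')$ to the left side for $(f',z)$. The signs are opposite, so the responses cancel and the sum equals
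$$\sum_{(x,y)\in M}|f(x)-f'(x)|>m(2D-\epsilon).$$
One of the two hypotheses therefore satisfies (3). This proves (ii). ■

**Proof of Theorem 4.2** While $f^*\in\mathcal F$, every prediction is within $R+D-\epsilon=\varphi(r)D-\epsilon$ of the target. So Lemma 4.3 gives the accuracy.

At a pass, some $f,f'\in\mathcal F$ differ by more than $2R$. By Lemma 4.4, their thread is unfinished and marks this pass. Each of the at most $L^{3B}$ threads marks at most $m$ passes. ■

The accuracy is optimal for every $\epsilon$, even among classes that need only one pass without noise.

**Theorem 4.5** *Let $\rho\le1/3$ and $\gamma>0$. There is a class with $\mathsf B(D,\rho)\le1$ such that, for every $\epsilon\in(0,D]$, no bounded noisy learner has tolerance $D-\epsilon$ and accuracy $\varphi(r)D-\epsilon-\gamma$.*

For $r>3$, the class consists of all functions into one two-point set together with all functions into another. The two sets interlace and are more than $2D$ apart. One exact response identifies the set, but random targets from either set produce the same noisy responses. Such sets of radius $\rho$ exist exactly when $\rho>2D$.

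### 4.2. The number of passes

The same algorithm passes only polynomially often when chains are also short at tolerance $R$.

**Theorem 4.6** *Let $R'\ge R$ and $B'=\mathsf B(R,R')<\infty$. Algorithm 1 has tolerance $D-\epsilon$, accuracy $R'+D-\epsilon$ and KWIK-bound $20m(B'+1)^2$.*

**Proof** The accuracy follows from Lemma 4.3. Put $k=B'+1$ and $T=20mk^2$, and suppose that there are at least $T$ passes. Number the first $T$ passes $1,\dots,T$. For each $t$, choose a pair $P_t$ of hypotheses that are in $\mathcal F$ just before pass $t$ and differ by more than $2R'$ at $x_t$.

For $s<t\le t'$, call the set $\{s,t,t'\}$ *bad* if $|h(x_s)-h'(x_s)|>2R$ for some $h\in P_t$ and $h'\in P_{t'}$. Any $h\in P_t$ and $h'\in P_{t'}$ are both in $\mathcal F$ just before pass $t$. By Lemma 4.4, they differ by more than $2R$ on fewer than $m$ earlier passes. Hence there are at most $mT$ bad sets of size two and at most $2mT^2$ of size three.

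We apply the deletion method (Spencer, 1972). Keep each pass independently with probability $p=2k/T$, and then delete one element from every bad set that was kept. The expected number of remaining passes is at least
$$pT-p^2mT-2p^3mT^2=2k-\tfrac15-\tfrac45k\ge k.$$
So there are $t_1<\dots<t_k$ containing no bad set.

For $i<k$, the values at $x_{t_i}$ of all hypotheses in $\bigcup_{j>i}P_{t_j}$ have diameter at most $2R$. Let $u_i$ be the midpoint of their range. Let $u_k$ be the value at $x_{t_k}$ of a member of $P_{t_k}$. Then $(x_{t_i},u_i)_{i\le k}$ is an $(R,R')$-chain of length $B'+1$, a contradiction. ■

For $r=2$ we have $R=\rho=D$, so no additional assumption is needed.

**Corollary 4.7** *If $\mathcal H$ has a noise-free learner with tolerance $D$, accuracy $2D$ and KWIK-bound $B\ge1$, then it has a noisy learner with tolerance $D-\epsilon$, accuracy $2D-\epsilon$ and KWIK-bound*
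$$O\big(B^2\epsilon^{-2}(B\log(2/\epsilon)+\log(1/\delta))\big).$$
*The same bound holds with accuracy $2D+\epsilon$ if, instead, $\mathcal H$ has noise-free learners with tolerance $D_0$, accuracy $2D_0+\epsilon$ and KWIK-bound $B$ for both $D_0=D$ and $D_0=D+\epsilon$.*

**Proof** Apply Lemma 2.2 and Theorem 4.6. In the first case take $\rho=R=R'=D$. In the second take $\rho=R=D+\epsilon$ and $R'=D+2\epsilon$. ■

For every $r>2$, the exponential in Theorem 4.2 is unavoidable.

**Theorem 4.8** *Let $r>2$ and $\rho\le1/3$. For every $T\ge2$ there is a class of at most $T2^T$ functions with*
$$\mathsf B(D,\rho)<38(\lceil2\log_2T\rceil+3)$$
*such that every noisy learner with accuracy $1/4$ has KWIK-bound at least $(T-1)/2$. This holds even at tolerance zero.*

Since $D$ may be arbitrarily small, accuracy $1/4$ permits an arbitrarily large factor. The theorem also shows that the $\log N$ in Theorem 3.1 is necessary up to a factor of order $\log\log N$.

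## 5. Learning with vector responses

In higher dimensions we can simply learn the cover $\mathcal Z$, treating the variation of $\mathcal H$ around it as additional approximation error.

**Theorem 5.1** *Let $\mathsf B(D,\rho)\le B$ and $N=(3/D)^{dB}$. In any norm, there is a noisy learner with tolerance $D-\epsilon$, accuracy $2rD-\epsilon$ and KWIK-bound $O(dN\epsilon^{-2}\log(N/\delta))$.*

**Proof** If $rD\ge1$, always predict zero. Otherwise take $\mathcal Z$ from Lemma 2.3. The target is within $rD-\epsilon$ of a member of $\mathcal Z$. Every step of an $(rD,rD)$-chain for $\mathcal Z$ excludes a function, so these chains are shorter than $N$. Rescale by $1/2$, and apply Theorem 3.1 to $\mathcal Z$ with factor two and with $rD$ in place of $D$. ■

This simple method already has the optimal factor in two dimensions, whatever the norm.

**Theorem 5.2** *Let $d\ge2$ and $r\ge2$. Let $D$ be sufficiently small, depending on $r$ and the norm, and let $\gamma>0$. There is $\epsilon_0>0$ for which the following hold at every tolerance $D-\epsilon$ with $\epsilon\le\epsilon_0$.*

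*(a) Some class with $\mathsf B(D,\rho)\le1$ has no bounded noisy learner with accuracy $2rD-\gamma$.*

*(b) For every $T\ge2$, some class with $\mathsf B(D,\rho)<2(\lceil2\log_2T\rceil+3)$ forces every noisy learner with accuracy $1/4$ to have KWIK-bound at least $(T-1)/2$.*

In the proof, each response is a random vertex of a triangle. This is the noise that arises when a distribution on three states is learned from sampled states.

## 6. Discussion

We have determined what a noise-free agnostic KWIK-learner guarantees about the noisy problem. For real responses, polynomial efficiency is preserved only at $r=2$, and the competitiveness factor is preserved only up to $r=3$. For vector responses neither is preserved. By Theorem 3.1, these losses require classes with very large fine covers, or none.

Our learners are not computationally efficient, and we do not know whether the cubic dependence on $B$ in Corollary 4.7 can be reduced. The adversary in Theorem 4.8 chooses its inputs using past responses. For $2<r\le3$, it remains open whether exponentially many passes are needed when the inputs are fixed in advance.

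## Appendix A. Proofs for Sections 2 and 3

**Proof of Lemma 2.2** For the upper bound, use the version space learner, as in Section 3 of Szita and Szepesvári (2011). Let $S$ be the observed sample. Predict the center of $\mathcal H_D[S](x)$ if its radius is at most $\rho$, and pass otherwise. Since $f^*\in\mathcal H_D[S]$, the accuracy is $\rho+D=rD$, and $S$ is a chain.

For the lower bound, let $S$ be a chain. Its inputs are distinct, because the radius at a labeled input is at most $D\le\rho$. Define a target equal to $u_i$ at each $x_i$, and equal to a member of $\mathcal H_D[S]$ elsewhere. Present the inputs in order.

Suppose that the learner first predicts at $x_i$, with prediction $\hat y$. Some $f\in\mathcal H_D[S_{<i}]$ has $\|f(x_i)-\hat y\|>\rho$. Consider a second target that equals $u_j$ at $x_j$ for $j<i$, equals
$$f(x_i)+D\,\frac{f(x_i)-\hat y}{\|f(x_i)-\hat y\|}$$
at $x_i$, and equals $f$ elsewhere. It is within $D$ of $f$. The learner makes the same prediction on it and errs by more than $rD$. So the learner must pass throughout the chain. ■

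**Proof of Lemma 2.3** Take a $D$-net $U$ of the unit ball with $|U|\le(3/D)^d$. Grow a tree of samples from the empty sample. At a node $S$, choose an $x$ with $\operatorname{rad}\mathcal H_D[S](x)>\rho$, if there is one. The children of $S$ are its extensions by $(x,u)$, $u\in U$, that have nonempty version spaces.

Every node is a chain, so there are at most $|U|^B$ leaves. The version spaces of the children cover that of their parent, so those of the leaves cover $\mathcal H$. For a leaf $S$, let $z(x)$ be the center of a smallest ball containing $\mathcal H_D[S](x)$. This ball has radius at most $\min\{\rho,1\}$, so $\|z(x)\|\le2$. These functions form $\mathcal Z$. ■

**Proof of Theorem 3.1** *The forecasts.* Start with weights $w_f=1$. At a pass on $x$, before seeing $y$, choose a forecast $c$ minimizing
$$\sum_f w_f\max\{\|f(x)-c\|,D\}.$$
Comparison with $c=0$ shows that a minimizer exists and has $\|c\|\le2$.

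By first-order optimality, there are subgradients $b_f$ of $\max\{\|\cdot\|,D\}$ at $f(x)-c$ such that $\sum_fw_fb_f=0$. Let $\beta_f\in[0,1]$ be the dual norm of the linear functional $b_f$. Then $b_f(f(x)-c)\ge\beta_fD$, and $\beta_f=1$ whenever $\|f(x)-c\|>D$.

After seeing $y$, multiply $w_f$ by $1+\lambda b_f(y-c)$, where $\lambda=\epsilon/36$. The weights stay positive and their sum stays $N$.

Write $\beta=\beta_{f^*}$ and $X=b_{f^*}(y-c)$. Conditionally on the past and $x$, we have $\mathbb EX\ge\beta D-\beta(D-\epsilon)=\beta\epsilon$. Also $X^2\le9\beta$. Since $1/(1+s)\le1-s+2s^2$ for $|s|\le1/2$,
$$\mathbb E\frac1{1+\lambda X}\le1-\lambda\beta\epsilon+18\lambda^2\beta\le e^{-\beta\epsilon^2/72}.$$
Thus $w_{f^*}^{-1}\exp(\epsilon^2\sum\beta/72)$, with the sum over the passes so far, is a nonnegative supermartingale starting at one. By Ville's inequality and $w_{f^*}\le N$, with probability at least $1-\delta$ at most $n$ forecasts are farther than $D$ from $f^*$.

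*The learner.* Let $\mathcal F$ consist of the hypotheses that are farther than $D$ from at most $n$ past forecasts. Predict the center of $\mathcal F(x)$ if its radius is at most $\rho$, and pass otherwise. On the event above, the accuracy is $\rho+D-\epsilon$.

*The passes.* At pass $t$, the balls of radius $\rho$ around the points of $\mathcal F(x_t)$ have empty intersection. By Helly's theorem, some $W_t\subseteq\mathcal F$ with $|W_t|\le d+1$ already has $\operatorname{rad}W_t(x_t)>\rho$.

Join $t$ to an earlier pass $s$ if some $f\in W_t$ has $\|f(x_s)-c_s\|>D$. Each pass has at most $(d+1)n$ earlier neighbors, so greedy coloring uses at most $(d+1)n+1$ colors. Take any finite set of passes of one color. Label them by their forecasts, except that the last pass $t$ is labeled by the value of a member of $W_t$. This is a $(D,\rho)$-chain. So each color is used at most $\mathsf B(D,\rho)$ times. ■

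## Appendix B. Proofs of the lower bounds

An adversary may draw its target at random, since a guarantee for every target also holds for mixtures. We let the interaction continue after an inaccurate prediction, without informing the learner.

**Lemma B.1** *Let $\mathcal A_0$ and $\mathcal A_t^\pm$, $1\le t\le n$, be adversaries that respect the learner's tolerance. Suppose that, for each $t$, the learner's information when it answers in round $t$ has the same law under $\mathcal A_0$, $\mathcal A_t^+$ and $\mathcal A_t^-$. Suppose also that $g(x_t)\in Y_t^\pm$ under $\mathcal A_t^\pm$, where $Y_t^+$ and $Y_t^-$ are fixed sets more than $2A$ apart. Then a learner with accuracy $A$ has KWIK-bound at least $n/2$.*

**Proof** No prediction is within $A$ of both sets. Hence, under $\mathcal A_0$, the learner predicts in round $t$ with probability at most $2\delta$. If its KWIK-bound is $n'\le n$, counting expected predictions gives $(1-\delta)(n-n')\le2\delta n$. Now use $\delta\le1/5$. ■

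### B.1. The competitiveness factor

For $d=1$, let $\Delta=[-1,1]$. For $d\ge2$, work in a fixed two-dimensional subspace. There, let $\Delta$ be a triangle in the unit ball that has $0$ in its interior and a vertex $p$ of norm one.

For a target with values in $\Delta$, let the response be the random vertex of $\Delta$ with mean $g(x)$. Its law is an affine function of $g(x)$.

**Lemma B.2** *Let $P^+,P^-$ be finite sets whose $D'$-neighborhoods lie in $\Delta$. Suppose that a point $c$ is within $D'$ of both convex hulls. Let $\mathcal H$ consist of all functions $\mathbb N\to P^+$ and all functions $\mathbb N\to P^-$. For any distinct $p^+\in P^+$ and $p^-\in P^-$, no bounded noisy learner has tolerance $D'$ and accuracy less than $D'+\|p^+-p^-\|/2$.*

**Proof** For each sign, translate a suitable distribution on $P^\pm$ by a vector of norm at most $D'$, obtaining a distribution $\mu^\pm$ with mean $c$. Let $u$ be the unit vector in the direction of $p^+-p^-$.

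All adversaries present $1,2,\dots$ in order. The adversary $\mathcal A_0$ draws all values $g(s)$ independently from $\mu^+$. The adversary $\mathcal A_t^\pm$ sets $g(t)=p^\pm\pm D'u$ and draws the other values independently from $\mu^\pm$. In all three cases, the responses before round $t$ are independent random vertices with mean $c$. Apply Lemma B.1 with arbitrarily large $n$. ■

If $P^+$ and $P^-$ have radius at most $\rho$ and are more than $2D$ apart, this class has $\mathsf B(D,\rho)\le1$. Indeed, one label excludes all functions into one of the sets.

**Proof of Theorem 4.5** Put $D'=D-\epsilon$. For $r\le3$, take $P^+=P^-=\{-\rho,\rho\}$. Then $\mathsf B(D,\rho)=0$, and Lemma B.2 excludes every accuracy below $D'+\rho=rD-\epsilon$.

For $r>3$, choose $0<\eta<\min\{\gamma,2\rho-4D\}$ and put
$$c=\rho-2D-\eta,\qquad P^-=\{-\rho,\rho\},\qquad P^+=\{c,c+2\rho\}.$$
Both sets have radius $\rho$, and both convex hulls contain $c$. Their distance is $\min\{2D+\eta,\,2\rho-2D-\eta\}>2D$. Their $D$-neighborhoods lie in $[-3\rho,3\rho]\subseteq\Delta$. Lemma B.2 excludes every accuracy below
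$$D'+(c+3\rho)/2=(2r-2)D-\epsilon-\eta/2.\qquad■$$

**Proof of Theorem 5.2(a)** Take $D$ so small that $2rD\le1/4$ and the planar ball of radius $2rD$ around $0$ lies in $\Delta$. Let $e$ be a point of the planar unit ball with greatest Euclidean length. Let $v$ be orthogonal to $e$ in the Euclidean sense, with $\|v\|=1$. Then $\|e\|=1$, and $\|e+\lambda v\|>1$ for all $\lambda\ne0$.

Put $\eta=\min\{\gamma,\rho\}$ and $D'=D-\epsilon_0$, and define
$$P^+=\{D'e,\ (D'+2\rho)e\},\qquad P^-=\{-D'e+\eta v,\ -D'e-\eta v,\ -(D'+2\rho-\eta)e\}. \tag{4}$$
These sets lie in the balls of radius $\rho$ centered at $(D'+\rho)e$ and $-(D'+\rho-\eta)e$, respectively. Their $D$-neighborhoods lie in the ball of radius $2rD$ around $0$. Both convex hulls are within $D'$ of $0$.

When $\epsilon_0=0$, the sets are more than $2D$ apart, by the choice of $e$ and $v$. By continuity this remains true for some $0<\epsilon_0\le\min\{D,\gamma/8\}$. Then $\mathsf B(D,\rho)\le1$, and Lemma B.2 excludes every accuracy below
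$$D'+(2D'+4\rho-\eta)/2=2rD-2\epsilon_0-\eta/2,$$
which exceeds $2rD-\gamma$. Decreasing $\epsilon$ below $\epsilon_0$ only enlarges the set of targets. ■

**Remark B.3** Without the slack $\epsilon$, even real responses can force a factor of at least $2r$. Let $2rD\le1/2$, and choose $\gamma_t>0$ with $\sum_t\gamma_t\le1/5$. In the class of Lemma B.2, use the sets $\pm\{D+\gamma_t,D+\gamma_t+2\rho\}$ at input $t$. Still $\mathsf B(D,\rho)\le1$.

At tolerance $D$, the target may equal $\pm\gamma_s$ for $s\ne t$ and $\pm(2rD+\gamma_t)$ at $t$. For the two signs, the laws of the responses before round $t$ assign probabilities differing by at most $1/5$ to any event. So, under the target $s\mapsto\gamma_s$, a learner with accuracy $2rD$ predicts in each round with probability at most $2\delta+1/5$. The count in Lemma B.1 now gives a KWIK-bound of at least $n/4$ for every $n$.

### B.2. The number of passes

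Put $\ell=\lceil2\log_2T\rceil+3$, so that $2^\ell\ge8T^2$. Let $(\xi_{js})_{j,s\le T}$ be independent uniform signs. We need the following property.

**(P1)** No $\ell$ rows of $\xi$ coincide on $\ell$ columns.

It fails with probability at most $T^{2\ell}2^{-\ell(\ell-1)}\le1/4$.

**Proof of Theorem 5.2(b)** Fix $\xi$ satisfying (P1), and take $P^\pm$ from (4). Let $\mathcal X=\{1,\dots,T\}$. The $j$th *row* of $\mathcal H$ consists of all $f$ with $f(j)=p$ and $f(s)\in P^{\xi_{js}}$ for $s\ne j$. A row is *alive* if it meets the current version space.

Each label of a chain is within $D$ of exactly one of $P^+$, $P^-$ and $\{p\}$. At each step, two alive rows must use different sets at the current input, since otherwise the radius would be at most $\rho$. So the step kills a row, and that input cannot recur. A label near $p$ leaves one row alive and ends the chain.

In a chain of length $2\ell$, choose one row killed at each of the last $\ell$ steps. The corresponding rows of $\xi$ coincide on the first $\ell$ inputs, contradicting (P1). Thus $\mathsf B(D,\rho)<2\ell$.

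Take the mean-zero distributions $\mu^\pm$ from the proof of Lemma B.2. The adversary $\mathcal A_j'$ sets $g(j)=p$, draws each other $g(s)$ independently from $\mu^{\xi_{js}}$, and presents the inputs in order. The responses before round $j$ are independent random vertices with mean zero. All target values other than $p$ have norm at most $1/4$. Apply Lemma B.1 with $n=T-1$, $\mathcal A_t^+=\mathcal A_t'$ and $\mathcal A_0=\mathcal A_t^-=\mathcal A_T'$. ■

On the real line with $r\le3$ there are no interlacing sets to use. Instead, we let the inputs record the past values of a random target. These records constrain noise-free chains but tell a noisy learner nothing about the row.

**Proof of Theorem 4.8** *The class.* Let $\Omega=\{-1,1\}\times\{1,2,3\}$. Draw independent uniform colors $\chi_{js}\in\{1,2,3\}$, independently of $\xi$. For $(b,c)\in\Omega$, put
$$\pi_{js}(b,c)=\begin{cases}-b,&c=\chi_{js},\\ b,&c\ne\chi_{js}.\end{cases}$$

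An input of *level* $s\in\{1,\dots,T\}$ is a string $x=(\omega_1,\dots,\omega_{s-1})\in\Omega^{s-1}$. Row $j$ of the class consists of the functions $h_{j,v}$, $v\in\{-1,1\}^T$, whose value at such an input is
$$h_{j,v}(x)=\begin{cases}1,&s=j,\\ \rho v_s,&s\ne j\text{ and }\pi_{ji}(\omega_i)=v_i\text{ for all }i<s,\\ \rho\xi_{js},&\text{otherwise.}\end{cases}$$

Put $k=18\ell$. We need a second property.

**(P2)** There is no choice of sets $J,C\subseteq\{1,\dots,T\}$ of size $k$, signs $(u_s)_{s\in C}$, strings $\omega^1,\dots,\omega^\ell\in\Omega^C$ and a map $\iota:J\to\{1,\dots,\ell\}$ such that
$$u_s\in\{\xi_{js},\ \pi_{js}(\omega_s^{\iota(j)})\}\qquad\text{for all }j\in J,\ s\in C. \tag{5}$$

For a fixed choice, the $k^2$ conditions in (5) are independent. Each fails with probability at least $\frac12\cdot\frac13$. Since $2T^2\le2^\ell/4$, $\ell\le2^\ell$ and $(6/5)^{18}>24$, property (P2) fails with probability at most
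$$\big(2T^2\,\ell\,6^\ell(5/6)^k\big)^k\le\big(\tfrac14\,24^\ell(5/6)^{18\ell}\big)^k\le\tfrac14 .$$
Fix $\xi$ and $\chi$ satisfying both properties.

*Chains are short.* The values $-\rho,\rho,1$ are pairwise more than $2D$ apart, because $D<\rho\le1/3$. So each label of a chain is within $D$ of exactly one of them.

Consider a step at an input of level $j$. The radius exceeds $\rho$, so the version space contains a function with value $1$ there. This function belongs to row $j$. A label near $1$ leaves only row $j$, whose radius is at most $\rho$ everywhere, and so ends the chain. Any other label kills row $j$. In particular, the levels in a chain are distinct.

Suppose that a chain has length $38\ell$. For each level $s$ in its first half, let $\rho u_s$ be the value near the corresponding label. Each of the $19\ell$ levels $j$ in its second half supplies a function $h_{j,v^j}$ that takes all these values on the first half.

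Call the $\ell$ inputs of highest level in the first half *deep*. Let $C$ be the set of levels of the other $18\ell$ inputs in that half. By (P1), fewer than $\ell$ rows satisfy $\xi_{js}=u_s$ at every deep level. So there is a set $J$ of $18\ell$ second-half rows such that, for each $j\in J$, some deep input $\omega^{\iota(j)}$ falls under the second case in the definition of $h_{j,v^j}$.

Every $s\in C$ is below every deep level. Therefore $v^j_s=\pi_{js}(\omega_s^{\iota(j)})$ for $j\in J$ and $s\in C$. At the chain's input of level $s$, the value $\rho u_s$ of $h_{j,v^j}$ is either $\rho v_s^j$ or $\rho\xi_{js}$. This gives (5), contradicting (P2). Hence $\mathsf B(D,\rho)<38\ell$.

*Noise hides the row.* Where the target equals $1$, let the response be $1$. Elsewhere let it be $\pm3\rho$, with the sign of the target with probability $2/3$. These responses have the correct means.

The adversary $\mathcal A_j'$ draws $v$ uniformly, takes $g=h_{j,v}$, and starts with the empty string. In round $s<j$, let $b$ be the sign of the response, which the adversary draws privately if the learner does not pass. If $b=-v_s$, it sets $c=\chi_{js}$. Otherwise it draws $c$ uniformly from the other two colors. It appends $\omega_s=(b,c)$ to form the next input.

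By construction $\pi_{js}(\omega_s)=v_s$. So, by induction, $g(x_s)=\rho v_s$ for all $s<j$. Since $v_s$ is independent of the earlier rounds, given the past we have
$$\mathbb P(\omega_s=(b,c))=\begin{cases}\frac12\cdot\frac13,&c=\chi_{js},\\[2pt] \frac12\cdot\frac23\cdot\frac12,&c\ne\chi_{js}.\end{cases}$$
Both values equal $1/6$. Thus $\omega_1,\dots,\omega_{j-1}$ are independent and uniform on $\Omega$, whatever $j$ is. They determine all inputs up to round $j$ and all responses before it.

Apply Lemma B.1 with $n=T-1$, $\mathcal A_t^+=\mathcal A_t'$, $\mathcal A_0=\mathcal A_t^-=\mathcal A_T'$, $Y_t^+=\{1\}$ and $Y_t^-=\{-\rho,\rho\}$. ■
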